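# The Factor Arity of Lifted Elimination in Relational Continuous Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference for Relational Continuous Models relies on a property of Gaussian potentials: eliminating a variable leaves only pairwise factors. This paper determines how large the factors must be for other potentials, when one real variable is joined to $n$ neighbors by copies of the same potential. For positive smooth potentials that satisfy mild decay and non-flatness conditions, exact elimination needs arity either at most 2 or $\Theta(n)$. The first case occurs only for separable potentials and for Gaussians in changed coordinates. We then allow a worst-case error $\varepsilon$ in the log-marginal, with neighbors in a bounded interval. For potentials $e^{-V(x-y)}$ with $V$ analytic, coercive, non-quadratic and $V''>0$, the optimal arity is $\Theta(\min\{n,\log(n/\varepsilon)\})$ once this minimum is large. For twice differentiable, symmetric, strictly unimodal potentials that are not log-concave, such as Student's $t$, the arity on a wide enough interval is $\Theta(n)$ even for constant $\varepsilon$.

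## 1 Introduction

Large probabilistic models often contain one quantity that influences many others. A market index, for example, is related to the revenues of $n$ banks. Integrating out the index couples all the revenues, and variable elimination must then work with a function of $n$ variables.

(Choi et al., 2010) introduced Relational Continuous Models (RCMs) and gave an exact lifted algorithm for them. The algorithm requires that this function split into pairwise factors, which is their Condition (III). They verified the condition for Gaussian potentials and left open whether other potentials satisfy it.

There are two natural ways to relax the condition. One may allow factors of higher arity, perhaps growing slowly with $n$. One may also allow a small error, as bounded-arity elimination schemes do (Dechter & Rish, 2003; Gallo & Ihler, 2018). This paper measures what each relaxation gains.

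The first relaxation alone gains nothing. Among regular potentials (Definition 2), every potential that can be eliminated exactly with arity $o(n)$ can already be eliminated with arity 2, and is separable or Gaussian after a change of coordinates. The two relaxations together do help. For analytic potentials $e^{-V(x-y)}$ with $V$ coercive and $V''>0$, and for bounded neighbors, constant error is attainable with arity $O(\log n)$. We prove a matching lower bound for every non-Gaussian potential of this kind. For symmetric heavy-tailed potentials such as Student's $t$, linear arity remains necessary.

Section 2 defines the problem and Section 3 summarizes the results. Section 4 treats exact elimination. Sections 5 and 6 treat approximate elimination. Section 7 discusses related work, Section 8 concludes, and Section 9 proves three auxiliary lemmas.

## 2 Relational Continuous Models and Arity

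A pairwise parfactor over relational atoms $X$ and $Y=\{y_1,\dots,y_n\}$ is the product of one potential $\phi:\mathbb R^2\to(0,\infty)$ over all pairs of their ground variables. Eliminating one variable of $X$ gives

$$F_n(y_1,\dots,y_n)=\int_{\mathbb R}\prod_{i=1}^n\phi(x,y_i)\,dx. \tag{1}$$

We call $y_1,\dots,y_n$ the *neighbors*. Eliminating all of $X$ gives $F_n^{|X|}$, so it is enough to study $F_n$.

**Definition 1 (*Arity*)** A function is *$k$-ary* if it is a sum of real functions that each depend on at most $k$ coordinates. For $J\subseteq\mathbb R$ and $\varepsilon\ge0$, let $A_n(\varepsilon,J)$ be the least $k$ such that some $k$-ary $G$ satisfies $|\log F_n-G|\le\varepsilon$ on $J^n$. The *exact arity* is $A_n=A_n(0,\mathbb R)$. ∎

The summands are the logarithms of the factors. They may depend on $n$, and they need not be identical, continuous or computable. We always have $A_n(\varepsilon,J)\le n$, and Condition (III) implies $A_n\le2$.

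**Definition 2 (*Regular Potential*)** A positive $C^\infty$ potential $\phi$ is *regular* if:

- (R1) each $\phi(\cdot,y)$ is integrable and tends to 0 at $\pm\infty$;
- (R2) $\partial_y\phi$ is bounded on $\mathbb R\times J$ for every compact $J$;
- (R3) for some $y_0$, the function $\phi(\cdot,y_0)$ has a nonzero derivative of some positive order at each of its global maximizers. ∎

For real-analytic potentials, (R3) follows from (R1). A *difference potential* has the form $\phi(x,y)=e^{-V(x-y)}$.

Throughout, $c$ and $C$ denote positive constants that may change between occurrences and do not depend on $n$ or $\varepsilon$.

## 3 Overview of the Results

The table specializes our theorems to familiar difference potentials, all of which are regular. In the last column, $\varepsilon>0$ is fixed and $J$ is a sufficiently wide compact interval.

| Potential | Exact arity | Arity with error $\varepsilon$ |
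|---|---|---|
| Gaussian | $2$ | at most $2$ |
| Logistic, hyperbolic secant, Gumbel | $\Theta(n)$ | $\Theta(\log n)$ |
| Cauchy, Student's $t$ | $\Theta(n)$ | $\Theta(n)$ |

The exact bound (Theorem 3) comes from cumulants. Small arity makes a long range of posterior cumulants vanish, which limits how fast moments can grow. Unless the potential is a finite-dimensional exponential family, we find a statistic whose moments grow too fast.

The bounds for approximate elimination (Theorems 5 and 10) come from polynomials. Arity $k$ yields a polynomial of degree $k$ in the empirical distribution of the neighbors. In the log-concave case, a polynomial that approximates too well must also follow the saddle points of (1) at signed and complex "distributions". We find one of these at which it would have to take two different values.

## 4 Exact Elimination

### 4.1 Scores and Cumulants

Let $\phi$ be regular and $\ell=\log\phi$. The *score* at $y$ is the function $s_y(x)=\partial_y\ell(x,y)$. Given the neighbors, the *posterior* is the density proportional to $\prod_i\phi(x,y_i)$.

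Both $\phi$ and $\partial_y\phi$ are bounded on $\mathbb R\times J$ for compact $J$. We may therefore differentiate (1) once in each of $j<n$ variables, since an undifferentiated factor dominates the integrand. This gives $\partial_{y_1}\cdots\partial_{y_j}F_n/F_n=\mathbb E[s_{y_1}\cdots s_{y_j}]$ under the posterior. By the moment-cumulant formula,

$$\partial_{y_1}\cdots\partial_{y_j}\log F_n=\kappa(s_{y_1},\dots,s_{y_j}), \tag{2}$$

where $\kappa$ is the joint cumulant. A mixed difference in more than $k$ coordinates annihilates every $k$-ary function. Hence (2) vanishes when $A_n<j<n$, for any $j$ distinct neighbors.

**Lemma 1** *Let $1\le k\le N$ and $\mathbb E|H|^N<\infty$. Suppose that the cumulants of $H$ of orders $k+1,\dots,N$ vanish. Then*

$$|\mathbb E H^N|\le N!\,(2B)^N,\qquad\text{where } B=\max_{1\le l\le k}\left(\mathbb E|H|^l/l!\right)^{1/l}.$$

See Section 9 for the proof.

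### 4.2 Sublinear Arity Forces Finite Dimension

**Lemma 2** *If $\phi$ is regular and $\liminf A_n/n=0$, then the scores span a finite-dimensional space of functions.*

**Proof** By (R1) and (R3), $\phi(\cdot,y_0)$ has finitely many global maximizers $x_i$. Let $d_i$ be the multiplicity of $x_i$ as a zero of $\partial_x\ell(\cdot,y_0)$. Put $d=\sum_i d_i$ and $m=4d+1$. We show that any $m$ scores $s_{w_1},\dots,s_{w_m}$ are linearly dependent.

*A statistic that is small near the modes.* For a large integer $M$, define

$$U(x)=-M\ell(x,y_0)-\sum_{j=1}^m\ell(x,w_j)+\text{const},\qquad \min U=0.$$

Take disjoint closed intervals around the $x_i$ on which $\partial_x^{d_i+1}\ell(\cdot,y_0)\ne0$. Fix $M$ so large that all zeros of $U$ lie in these intervals and $U^{(d_i+1)}\neq0$ on the $i$th one. This is possible because each $\ell(\cdot,w_j)$ is bounded above.

By Rolle's theorem, $U'$ has at most $d$ zeros in the intervals, counted with multiplicity. A zero of $U$ of order $p\ge2$ is a zero of $U'$ of order $p-1\ge p/2$. So the orders of the zeros of $U$ sum to at most $2d$.

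Require $h=\sum_j\lambda_js_{w_j}$ to vanish at each zero of $U$ to at least twice the order of $U$. These are at most $4d$ linear conditions, so there is a solution $\lambda\ne0$. On the compact set $\{U\le1\}$ we have $|h|\le CU^2$. Moreover, (R2) gives $|s_{w_j}|\le C/\phi(\cdot,w_j)\le Ce^U$ everywhere. Thus

$$|h|\le CU^2e^U\quad\text{on }\mathbb R. \tag{3}$$

*Low moments.* Let $n\to\infty$ along a sequence on which $k=\max\{A_n,1\}=o(n)$. Write $n=q(M+m)+t$ with $0\le t<M+m$. Place $q$ neighbors at each $w_j$ and the rest at $y_0$. The posterior is then $e^{-qU}\phi(\cdot,y_0)^t/Z(q)$, where

$$Z(r)=\int e^{-rU(x)}\phi(x,y_0)^t\,dx .$$

Laplace's method gives $Z(r)=\Theta(r^{-1/p})$, where $p$ is the largest order of a zero of $U$. Hence $\mathbb E e^{qU/2}=Z(q/2)/Z(q)\le C$.

For $1\le l\le q/4$, combine (3) with the inequality $U^{2l}\le(8l/q)^{2l}e^{qU/4}$. This yields

$$\mathbb E|h|^l\le(Cl/q)^{2l}.$$

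Since $l!\ge(l/e)^l$ and $k\le q/4$ eventually, the quantity $B$ of Lemma 1 is at most $Ck/q^2$.

*A high moment.* Let $N$ be the even member of $\{q-1,q\}$. A product of at most $N$ of the scores $s_{w_j}$ can be assigned to distinct neighbors. So $\mathbb Eh^N$ is finite by (R2). By (2) and multilinearity, the cumulants of $h$ of orders $k+1,\dots,N$ vanish. Lemma 1 gives

$$(\mathbb Eh^N)^{1/N}\le2NB\le Ck/q\longrightarrow0.$$

Suppose $h\not\equiv0$. Then on some interval $|h|\ge\eta>0$ and $U\le R$, so $\mathbb Eh^N\ge c\,\eta^Ne^{-qR}$. The $N$th root of this bound tends to $\eta e^{-R}>0$, a contradiction. Therefore $h\equiv0$. ∎

### 4.3 The Gap Theorem

We use the theorem of (Marcinkiewicz, 1939): if a characteristic function is the exponential of a polynomial, then the distribution is Gaussian or a point mass.

**Theorem 3** *For a regular potential $\phi$, exactly one of the following holds.*

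1. *$\phi(x,y)=a(x)b(y)$. Then $A_n\le1$ for all $n$.*
2. *$\phi(x,y)=b(y)\exp\left(-\frac12(u(x)-v(y))^2\right)$, where $v$ is nonconstant, $u$ is a diffeomorphism of $\mathbb R$, and $\log|u'|$ is a polynomial in $u$ of degree at most 2. Then $A_n=2$ for all $n\ge2$.*
3. *There is $c>0$ such that $A_n\ge cn$ for all large $n$.*

**Proof** The arity in case 1 is immediate. In case 2, the substitution $z=u(x)$ turns (1) into a Gaussian integral, which converges by (R1). So $\log F_n$ is a sum of unary terms and a positive multiple of $(\sum_iv(y_i))^2$, and $A_n=2$. The three cases are therefore disjoint.

Suppose case 3 fails. By Lemma 2, the span of the constants and the scores has a finite basis $1,u_1,\dots,u_r$. Expanding $s_y$ in this basis and integrating in $y$ gives

$$\ell(x,y)=\alpha(x)+\beta(y)+\langle u(x),v(y)\rangle .$$

All these functions are smooth, $\alpha=\ell(\cdot,y_0)$, and the vectors $v'(y)$ span $\mathbb R^r$. If $r=0$, we are in case 1.

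Otherwise choose $w_1,\dots,w_r$ such that the $v'(w_j)$ form a basis. Infinitely many $n$ satisfy $n>r(k+2)$ with $k=A_n$. For such an $n$,

$$\log F_n=\sum_i\beta(y_i)+\Lambda\Big(\sum_iv(y_i)\Big),\qquad \Lambda(\theta)=\log\int e^{n\alpha+\langle\theta,u\rangle}dx.$$

Place $k+2$ neighbors at each $w_j$ and the rest at $y_0$. When one neighbor from each of the $r$ groups moves, $\theta=\sum_iv(y_i)$ covers a ball around its initial value $\theta_*$. On this ball $\Lambda$ is finite, hence analytic. Differentiating in any $k+1$ of the unmoved neighbors shows that $D^{k+1}\Lambda(\theta)$ vanishes on all tuples of the basis vectors $v'(w_j)$. So $\Lambda$ is a polynomial on the ball.

Let $x$ have density proportional to $e^{n\alpha+\langle\theta_*,u\rangle}$. Every linear combination of the $u_j(x)$ has a moment generating function that equals the exponential of a polynomial near 0. By analytic continuation, its characteristic function is also the exponential of a polynomial. Marcinkiewicz's theorem shows that $u(x)$ is a Gaussian vector. It is nondegenerate because $1,u_1,\dots,u_r$ are linearly independent. A smooth curve has measure zero in $\mathbb R^r$ when $r\ge2$, so $r=1$.

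If $u'(x_0)=0$, then $u$ would map $[x_0-\delta,x_0+\delta]$, which has probability at least $c\delta$, into an interval of length $o(\delta)$. This is impossible because the Gaussian density is bounded. Hence $u'\neq0$ everywhere. Also $u$ is onto, because the Gaussian has full support.

The change-of-variables formula now shows that $n\alpha-\log|u'|$ is a quadratic polynomial in $u$. Using two values of $n$, both $\alpha$ and $\log|u'|$ are polynomials in $u$ of degree at most 2. By (R1), the coefficient of $u^2$ in $\alpha$ is negative. Completing the square and rescaling gives case 2. ∎

The change of coordinates can be nonlinear. For example, take $b=1$ and let $u=v$ be the inverse of $z\mapsto\int_0^ze^{s^2/4}ds$. For difference potentials this freedom disappears.

**Corollary 4** *A regular difference potential has $A_n=\Theta(n)$ unless $V$ is quadratic.*

**Proof** We have $\partial_x\partial_y\ell=V''(x-y)$. In case 1, $V$ is affine, which contradicts (R1). In case 2, $V''(x-y)=u'(x)v'(y)$, so $V''$ never vanishes. Logarithmic differentiation in $x$ shows that $(\log|V''|)'$ and $(\log|u'|)'$ equal the same constant. Since $u$ is onto, that constant is 0. ∎

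## 5 Approximate Elimination with Log-Concave Potentials

**Theorem 5** *Let $\phi(x,y)=e^{-V(x-y)}$, where $V$ is real-analytic and not quadratic, $V''>0$, and $V\to+\infty$ at $\pm\infty$. Let $J$ be a compact interval of positive length. Put $L=\min\{n,\log(n/\varepsilon)\}$, with $L=n$ when $\varepsilon=0$. There are positive $c,C,L_0$, depending only on $V$ and $J$, such that*

$$cL\le A_n(\varepsilon,J)\le CL\qquad\text{whenever }L\ge L_0 .$$

In particular, factors of any fixed arity incur a worst-case multiplicative error $e^{\Omega(n)}$. The proof occupies the rest of this section.

Translating $x$ does not change $F_n$, so assume $V'(0)=0$. For a probability measure $\rho$ on $J$, let

$$U_\rho(x)=\int V(x-y)\,d\rho(y),\qquad\Lambda_n(\rho)=\log\int e^{-nU_\rho(x)}dx .$$

Then $\log F_n=\Lambda_n(\rho)$ when $\rho$ is the empirical distribution of the neighbors.

The unique minimizer $x_\rho$ of $U_\rho$ lies in $J$. On $K=J+[-1,1]$ we have $\gamma\le U_\rho''\le C$ for some $\gamma>0$, uniformly in $\rho$. Fix $0<\delta\le1$. By convexity, $U_\rho(x)-U_\rho(x_\rho)\ge\gamma\delta|x-x_\rho|/2$ when $|x-x_\rho|\ge\delta$. It follows that, for large $n$ and uniformly in $\rho$, we have $|\Lambda_n|\le Cn$ and the following localization property.

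**(Loc)** Restricting the integral to any interval that contains $[x_\rho-\delta,x_\rho+\delta]$ changes $\Lambda_n(\rho)$ by at most $e^{-cn}$, where $c$ depends on $\delta$.

### 5.1 The Upper Bound

We follow the interpolation method of (Barvinok, 2016), which needs a zero-free region.

**Lemma 6** *There is a bounded convex open set $D\subset\mathbb C$ containing $[0,1]$ with the following property. For all large $n$ and all probability measures $\rho,\rho'$ on $J$, the function*

$$Z(\tau)=\int_K\exp\big(-n[(1-\tau)U_{\rho}(x)+\tau U_{\rho'}(x)]\big)\,dx$$

*has a holomorphic logarithm $\lambda$ on $D$ that is real on $[0,1]$ and satisfies $|\lambda|\le Cn$.*

See Section 9 for the proof.

Fix $y_0\in J$. Take $\rho=\delta_{y_0}$, and let $\rho'$ be the empirical distribution of the neighbors. For $j\ge1$, the derivative $\lambda^{(j)}(0)$ is the $j$th cumulant of

$$\sum_{i=1}^n\big(V(x-y_0)-V(x-y_i)\big)$$

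under the density on $K$ proportional to $e^{-nV(x-y_0)}$. This density does not depend on the neighbors. By multilinearity, $\lambda^{(j)}(0)$ is the sum of one function over all $j$-tuples of neighbors. It is therefore $j$-ary, and it has the form of a parfactor.

Choose a conformal map $\omega$ from the unit disc onto $D$ with $\omega(0)=0$. After a rotation, $\omega(t_1)=1$ for some $t_1\in(0,1)$. Write $\lambda(\omega(t))=\sum_jb_jt^j$. Cauchy's estimate gives $|b_j|\le Cn$. Each $b_j$ is a fixed linear combination of $\lambda(0),\dots,\lambda^{(j)}(0)$. Hence $G=\operatorname{Re}\sum_{j\le k}b_jt_1^j$ is $k$-ary, and (Loc) gives

$$|\log F_n-G|\le Cn\,t_1^k+e^{-cn}.$$

If $\varepsilon\ge2e^{-cn}$, then $k=O(\log(n/\varepsilon))=O(L)$ suffices. Otherwise $L=\Omega(n)$, and we use $A_n(\varepsilon,J)\le n$. This proves the upper bound.

### 5.2 Continuation Beyond Probability Measures

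The lower bound starts with the symmetrization of (Minsky & Papert, 1969).

**Lemma 7** *For any potential and any finite $S\subseteq J$, there is a real polynomial of degree at most $A_n(\varepsilon,J)$, in the numbers of neighbors at the points of $S$, that is within $\varepsilon$ of $\log F_n$ on $S^n$.*

**Proof** On $S^n$, a $k$-ary function is a linear combination of indicators that fix at most $k$ coordinates. Averaging such an indicator over all permutations of the coordinates gives a multiple of a product of falling factorials of the counts, of total degree at most $k$. Since $F_n$ is symmetric, averaging preserves the error bound. ∎

**Lemma 8** *(a) Let $\Omega\subseteq\mathbb C$ be a domain, $I\subset\Omega$ a real interval of positive length, $E\subset\Omega$ compact, and $a>0$. There is $b>0$ such that the following holds for all large $L$ and all $n\ge L$. If $g$ is holomorphic with $|g|\le e^{bL}$ on $\Omega$ and $|g|\le e^{-aL}$ on $I\cap\frac1n\mathbb Z$, then $|g|\le e^{-bL}$ on $E$.*

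*(b) Fix a real square and a compact set $E\subset\mathbb C^2$. A polynomial of degree $k=o(n)$ that is bounded by 1 on the points of $(\frac1n\mathbb Z)^2$ in the square is bounded by $C^{k+1}$ on $E$.*

See Section 9 for the proof.

Suppose now that the lower bound of Theorem 5 is false. Then there is a sequence of pairs $(n,\varepsilon)$ with $L\to\infty$ and $A_n(\varepsilon,J)=o(L)$. All limits below are along this sequence.

Fix $w_1<w_2<w_3$ in $J$. Let $\Pi=\{\rho\in\mathbb C^3:\sum_j\rho_j=1\}$, and put $U_\rho=\sum_j\rho_jV(\cdot-w_j)$ for $\rho\in\Pi$. Let $T\subset\Pi$ be the open triangle of strictly positive probability vectors. Lemma 7 gives polynomials $P_n$ on $\Pi$, of degree $o(L)$, such that

$$|P_n-\Lambda_n/n|\le\varepsilon/n\le e^{-L}\quad\text{on }T\cap(\tfrac1n\mathbb Z)^3 .$$

By Lemma 8(b), $|P_n|\le e^{o(L)}$ on each compact subset of $\Pi$. We claim that also

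$$|P_n-\Lambda_n/n|\le e^{-cL}\quad\text{on each compact subset of }T. \tag{4}$$

It suffices to treat a closed square in $T$, in the coordinates $(\rho_1,\rho_2)$. On each horizontal or vertical segment across the square, Lemma 6 supplies a function $\lambda/n$ that is holomorphic and bounded on a fixed complex neighborhood. By (Loc), it is within $e^{-cn}$ of $\Lambda_n/n$ on the segment. Apply Lemma 8(a) to $P_n-\lambda/n$, first on the horizontal segments with $\rho_2\in\frac1n\mathbb Z$ and then on all vertical segments. This proves (4).

**Definition 3 (*Branch*)** A *branch* is a holomorphic map $\tau\mapsto(\rho(\tau),z(\tau))\in\Pi\times\mathbb C$ on a simply connected domain $\Omega$ such that:

- $z$ is a real constant or $V$ is entire, so that $U_\rho$ is defined near $z$;
- $U_\rho'(z)=0$ and $U_\rho''(z)\ne0$ throughout $\Omega$;
- on some real interval $I\subset\Omega$ of positive length, $\rho\in T$ and $z$ is real. ∎

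**Lemma 9** *On every branch, $P_n(\rho(\tau))\to-U_{\rho(\tau)}(z(\tau))$ for all $\tau\in\Omega$.*

**Proof** Since $\Omega$ is simply connected, $\sigma=U_\rho''(z)^{-1/2}$ and $\log\sigma$ have holomorphic versions that are real on $I$. Shrink $I$ to a compact interval. Replace $\Omega$ by a relatively compact subdomain that contains $I$ and the given point. Uniformly on this subdomain,

$$U_\rho(z+\sigma t)-U_\rho(z)=t^2/2+O(|t|^3)\qquad(t\to0).$$

For a small fixed $\delta$, the real part of this expression is at least $t^2/4$ on $[-\delta,\delta]$. Substituting $t=s/\sqrt n$ gives, uniformly in $\tau$,

$$R_n(\tau):=\int_{-\delta}^{\delta}e^{-n[U_\rho(z+\sigma t)-U_\rho(z)]}dt=\sqrt{2\pi/n}\,(1+o(1)).$$

Thus

$$g_n=P_n(\rho)+U_\rho(z)-\tfrac1n(\log\sigma+\log R_n)$$

is holomorphic and bounded by $e^{o(L)}$ on $\Omega$.

On $I$ we have $z=x_\rho$, and $\sigma R_ne^{-nU_\rho(z)}$ is the integral of $e^{-nU_\rho}$ over $[x_\rho-\sigma\delta,x_\rho+\sigma\delta]$. So (Loc) and (4) give $|g_n|\le e^{-cL}$ on $I$. By Lemma 8(a), $g_n(\tau)\to0$. The last term of $g_n$ is $O(\log n/n)$, and the claim follows. ∎

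### 5.3 Two Critical Values at One Point

To contradict Lemma 9, we reach a single $\rho\in\Pi$ along branches that give two different values of $U_\rho(z)$.

**Case 1: some three translates $V'(\cdot-w_j)$ with $w_j\in J$ are linearly independent.**

Use these $w_j$, and let $\Gamma(x)=(V(x-w_j))_{j=1}^3$. The determinant $\det(\Gamma',\Gamma'',\Gamma''')$ is the Wronskian of three independent analytic functions. Similarly, $\det(\mathbf 1,\Gamma',\Gamma'')$ is the Wronskian of the two independent functions $V'(\cdot-w_j)-V'(\cdot-w_1)$, $j=2,3$. Neither vanishes identically, so both are nonzero at some $x_0\in(w_1,w_3)$.

For $x_1>x_0$ close to $x_0$, consider the linear system

$$\sum_j\rho_j=1,\qquad U_\rho'(x_0)=0,\qquad\frac{U_\rho'(x_1)-U_\rho'(x_0)}{x_1-x_0}=0 .$$

Because the second determinant is nonzero, it has a unique real solution $\rho^*$. As $x_1\to x_0$, this solution tends to a nonzero vector orthogonal to $\Gamma'(x_0)$ and $\Gamma''(x_0)$. Because the first determinant is nonzero, that vector is not orthogonal to $\Gamma'''(x_0)$.

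We may therefore fix $x_1<w_3$ such that $U_{\rho^*}'''\ne0$ on $[x_0,x_1]$. By Rolle's theorem, $U_{\rho^*}'$ has simple zeros at $x_0$ and $x_1$ and no zero between them. Hence

$$U_{\rho^*}(x_0)\ne U_{\rho^*}(x_1). \tag{5}$$

Let $x\in\{x_0,x_1\}$. Since $V'(x-w_1)>0>V'(x-w_3)$, some $\rho^x\in T$ has $U_{\rho^x}'(x)=0$. Set

$$\rho(\tau)=(1-\tau)\rho^x+\tau\rho^*,\qquad z(\tau)=x .$$

The function $U''_{\rho(\tau)}(x)$ is affine in $\tau$, with real coefficients, and is nonzero at 0 and 1. If it has a zero, remove from $\mathbb C$ a closed vertical ray starting there. We obtain a branch whose domain contains 0 and 1, with $I$ a small interval around 0. Lemma 9 gives $P_n(\rho^*)\to-U_{\rho^*}(x)$ for both choices of $x$. This contradicts (5).

**Case 2: the translates $V'(\cdot-w)$, $w\in J$, span a space of dimension at most 2.**

Derivatives in $w$ stay in this space. So $V'$ solves a nontrivial linear differential equation of order at most 2 with constant real coefficients. Since $V'(0)=0$, it is a multiple of $e^{ax}\sin bx$, of $xe^{ax}$, or of a difference of two real exponentials.

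The condition $V''>0$ excludes the first form. In the second form it forces $a=0$, which makes $V$ quadratic. In the third form it forces

$$V'(x)=C_0(e^{ax}-e^{-bx}),\qquad C_0>0,\quad a,b\ge0,\quad a+b>0.$$

In particular, $V$ is entire. After reflecting $x$ and $J$ if necessary, we may assume $a>0$. For any $w_1<w_2<w_3$ in $J$,

$$U_\rho'(x)=\alpha(\rho)e^{ax}-\beta(\rho)e^{-bx},\qquad \alpha(\rho)=C_0\sum_j\rho_je^{-aw_j},\quad\beta(\rho)=C_0\sum_j\rho_je^{bw_j}.$$

Fix $\rho^0\in T$ and write $\beta_0=\beta(\rho^0)>0$. A nonzero combination of at most three distinct real exponentials has at most two real zeros. So $(e^{-aw_j})_j$ is not in the span of $\mathbf 1$ and $(e^{bw_j})_j$. Hence some $\nu\in\mathbb R^3$ satisfies $\sum_j\nu_j=0$, $\beta(\nu)=0$ and $\alpha(\nu)=\alpha(\rho^0)$. Put

$$\rho(\tau)=\rho^0+(e^\tau-1)\nu,\qquad z(\tau)=x_{\rho^0}-\frac{\tau}{a+b}.$$

Then $U_\rho'(z)=0$ and $U_\rho''(z)=(a+b)\beta_0e^{-bz}\ne0$. So this is a branch on $\mathbb C$, and $\rho(2\pi i)=\rho(0)=\rho^0$. Direct integration gives

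$$U_{\rho^0}(z(2\pi i))-U_{\rho^0}(z(0))=\begin{cases}\left(\frac1a+\frac1b\right)\beta_0e^{-bz(0)}\left(e^{2\pi ib/(a+b)}-1\right),&b>0,\\[2pt] 2\pi i\,\beta_0/a,&b=0.\end{cases}$$

Both expressions are nonzero. Lemma 9 again assigns two limits to one sequence, a contradiction. This completes the proof of Theorem 5. ∎

## 6 Approximate Elimination without Log-Concavity

Without log-concavity the posterior can have two modes, and changing a few neighbors can shift its mass from one mode to the other. Factors of small arity cannot reproduce such a sharp transition.

We use the following case of the degree bound of (Paturi, 1992); see also (Aaronson & Shi, 2004). If a real polynomial $p$ satisfies $|p(i)|\le C$ at all integers $|i|\le M$, and $|p(0)-p(-1)|\ge d>0$, then $\deg p\ge cM$, where $c$ depends only on $C$ and $d$.

**Theorem 10** *Let $\phi(x,y)=e^{-V(x-y)}$, where $V$ is even, $C^2$ and strictly increasing on $[0,\infty)$, and $e^{-V}$ is integrable. Suppose $V''(a)<0$ for some $a>0$ with $\pm a\in J$. Then there is $c>0$ such that, for all large $n$ and all $0\le\varepsilon\le cn$,*

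$$A_n(\varepsilon,J)\ge\frac{cn}{1+\varepsilon}.$$

**Proof** Put $U(x)=\frac12(V(x+a)+V(x-a))$ and $H(x)=V(x+a)-V(x-a)$. With $n/2+t$ neighbors at $a$ and $n/2-t$ at $-a$, the log-marginal is

$$\Lambda(t)=\log\int e^{-nU+tH}dx .$$

This function is convex, and $|\Lambda|\le Cn$ on $[-n/2,n/2]$. So it is $C$-Lipschitz on $[-n/4,n/4]$.

Since $U''(0)<0$, the compact set of minimizers of $U$ excludes 0, which is the only zero of $H$. Hence there is $d>0$ such that, for large $n$, the event $|H|\ge d$ has probability at least $1/2$ under the density proportional to $e^{-nU}$. As $U$ is even and $H$ is odd, each of the events $H\ge d$ and $H\le-d$ has probability at least $1/4$. Therefore

$$\Lambda(t)\ge\Lambda(0)+d|t|-\log4 .$$

Choose $t_0\in\{0,\frac12\}$ with $n/2+t_0\in\mathbb Z$. Lemma 7 gives a polynomial $Q$ of degree at most $A_n(\varepsilon,J)$ that is within $\varepsilon$ of $\Lambda$ on $(t_0+\mathbb Z)\cap[-n/2,n/2]$. Take $m=\lceil C_1(1+\varepsilon)\rceil$ for a large constant $C_1$. For large $n$ and small $c$, we have $m\le n/16$. Then

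$$Q(t_0+m)-2Q(t_0)+Q(t_0-m)\ge2dm-C-4\varepsilon\ge dm .$$

Define $p(i)=[Q(t_0+(i+1)m)-Q(t_0+im)]/m$. It satisfies $p(0)-p(-1)\ge d$. By the Lipschitz bound, $|p(i)|\le C$ at all integers $|i|\le n/(8m)$. Paturi's bound gives $\deg Q\ge cn/m$. ∎

## 7 Related Work

The closest work is (Choi et al., 2010), which proves the pairwise formula for Gaussian potentials and asks about other potentials. Later lifted methods handle general continuous potentials approximately, using variational mixtures (Choi & Amir, 2012; Chen et al., 2020) or particles (Chen et al., 2019). Mini-bucket elimination (Dechter & Rish, 2003) and its lifted version (Gallo & Ihler, 2018) trade arity for accuracy. We know of no earlier growing lower bound on the arity needed for a fixed continuous potential.

It is well known that marginalization creates higher-order interactions. (Montúfar & Rauh, 2017) studies which interactions one binary hidden variable can produce. (Liggett et al., 2007) shows that ferromagnetic quadratic models on complete graphs are mixtures of product measures, and that a fixed three-body term destroys this property for large Ising systems. (Newman, 2026) studies when a few coordinates determine an exchangeable mixture. Non-Gaussian pairwise identities with three neighbors appear as star-triangle relations (Perk & Au-Yang, 2006). Our results instead fix the potential and determine how the interaction order grows with $n$.

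Several of our tools are borrowed. The last step of Theorem 3 rests on (Marcinkiewicz, 1939). The upper bound in Theorem 5 applies the method of (Barvinok, 2016). The lower bounds for approximate elimination use the polynomial method (Minsky & Papert, 1969; Paturi, 1992). The principle behind Lemma 9, that unusually good polynomial approximations persist under analytic continuation, is the classical idea of overconvergence due to Ostrowski and Walsh.

## 8 Conclusion and Future work

For regular potentials, exact elimination with sublinear arity applies only to separable potentials and to Gaussians in changed coordinates. For the analytic log-concave potentials of Theorem 5, allowing error $\varepsilon$ reduces the arity to $\Theta(\min\{n,\log(n/\varepsilon)\})$. For the potentials of Theorem 10, constant error saves at most a constant factor.

These are worst-case bounds on factored representations, not bounds on running time. A factor of large arity can still have a short formula. For example, $V(x)=e^x-x$ gives $F_n=(n-1)!\,e^{-\sum_iy_i}(\sum_ie^{-y_i})^{-n}$. Exact lifted elimination beyond the Gaussian case thus needs a richer representation, such as factors of aggregate statistics.

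Our constants depend on the potential, and we do not know whether the constant in Theorem 3 can be made universal. Vector-valued variables and average-case error also remain open.

## 9 Appendix

**Proof of Lemma 1** We work with formal power series. Let $P(t)=\sum_{j\le k}\kappa_j(H)t^j/j!$. This is the degree-$k$ truncation of

$$\log\Big(1+\sum_{l=1}^k\mathbb E[H^l]\,t^l/l!\Big).$$

So its coefficients are bounded in absolute value by those of $-\log(1-b(t))$, where $b(t)=Bt/(1-Bt)$. By hypothesis, $\mathbb E[H^N]/N!$ is the coefficient of $t^N$ in $e^{P}$. Its absolute value is therefore at most the coefficient of $t^N$ in

$$\frac1{1-b(t)}=\frac{1-Bt}{1-2Bt},$$

which is $2^{N-1}B^N$. ∎

**Proof of Lemma 6** By analyticity and compactness, the functions $U_\rho$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $K$. Let $\tau$ be within $2\eta$ of some $\tau_0\in[0,1]$, where $\eta$ is a small constant. Put $W=(1-\tau)U_\rho+\tau U_{\rho'}$ and $\mu=(1-\tau_0)\rho+\tau_0\rho'$.

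On a slightly smaller neighborhood, $W-U_\mu$ and its first three derivatives are $O(\eta)$. Since $U_\mu''\ge\gamma$ on $K$, Rouché's theorem gives a critical point $z=x_\mu+O(\eta)$ of $W$.

Move the contour of integration to $K+i\operatorname{Im}z$, adding a vertical segment at each end. On the horizontal part, $\operatorname{Re}W''\ge\gamma/2$, so

$$\operatorname{Re}\big(W(z+t)-W(z)\big)\ge\gamma t^2/4 .$$

The endpoints of $K$ are at distance at least 1 from $x_\mu$. So on the vertical segments, $\operatorname{Re}(W-W(z))\ge\gamma/2-O(\eta)\ge\gamma/4$. Substituting $t=s/\sqrt n$ on the horizontal part gives

$$Z(\tau)=e^{-nW(z)}\sqrt{\frac{2\pi}{nW''(z)}}\;(1+o(1)),$$

uniformly in $\tau$, $\rho$ and $\rho'$.

Hence, for large $n$, $Z$ has no zeros on the $2\eta$-neighborhood of $[0,1]$, and $\big|\log|Z|\big|\le Cn$ there. This neighborhood is convex, so $Z$ has a holomorphic logarithm $\lambda$ that is real on $[0,1]$. Let $D$ be the $\eta$-neighborhood of $[0,1]$. The gradient estimate for the harmonic function $\operatorname{Re}\lambda$ gives $|\lambda'|\le Cn$ on $D$, and so $|\lambda|\le Cn$ on $D$. ∎

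**Proof of Lemma 8** For (a), choose a disc $\Delta$ of radius $r$ that has a diameter inside $I$, and such that the concentric closed disc of radius $5r$ lies in $\Omega$. For $1\le m\le rn$, this diameter contains $m$ equally spaced points of $\frac1n\mathbb Z$ with spacing $h=\lfloor rn/m\rfloor/n\ge r/(2m)$. On $\Delta$, the absolute values of their Lagrange basis polynomials sum to at most

$$\sum_{j=0}^{m-1}\frac{(2r/h)^{m-1}}{j!\,(m-1-j)!}\le\frac{(8m)^{m-1}}{(m-1)!}\le(8e)^m. \tag{6}$$

Hermite's formula for the interpolation remainder, on the circle of radius $5r$, then gives

$$\sup_\Delta|g|\le(8e)^me^{-aL}+2^{1-m}e^{bL}.$$

Take $m=\lfloor\theta L\rfloor$ for a small constant $\theta\le r$. There is $a'>0$ such that $\sup_\Delta|g|\le e^{-a'L}$ for all small $b$ and large $L$.

Apply the three-circles theorem along finitely many chains of discs from $\Delta$ to $E$. This gives $\chi\in(0,1)$, depending only on $\Omega$, $\Delta$ and $E$, such that

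$$\sup_E|g|\le e^{-\chi a'L+(1-\chi)bL}.$$

The right side is at most $e^{-bL}$ when $b$ is small.

For (b), interpolate exactly at $m=k+1$ such points in each variable. On a fixed compact set, the distance $2r$ in (6) is replaced by another constant. Each variable therefore contributes a factor of at most $C^{k+1}$. ∎

## References

Aaronson, S., & Shi, Y. (2004). Quantum lower bounds for the collision and the element distinctness problems. *Journal of the ACM*, 51.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Chen, Y., Ruozzi, N., & Natarajan, S. (2019). Lifted message passing for hybrid probabilistic inference. *IJCAI*.

Chen, Y., Yang, Y., Natarajan, S., & Ruozzi, N. (2020). Lifted hybrid variational inference. *IJCAI*.

Choi, J., & Amir, E. (2012). Lifted relational variational inference. *UAI*.

Choi, J., Amir, E., & Hill, D. J. (2010). Lifted inference for relational continuous models. *UAI*. arXiv:1203.3473.

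Dechter, R., & Rish, I. (2003). Mini-buckets: A general scheme for bounded inference. *Journal of the ACM*, 50.

Gallo, N., & Ihler, A. (2018). Lifted weighted mini-bucket. *NeurIPS*.

Liggett, T. M., Steif, J. E., & Tóth, B. (2007). Statistical mechanical systems on complete graphs, infinite exchangeability, finite extensions and a discrete finite moment problem. *Annals of Probability*, 35.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44.

Minsky, M., & Papert, S. (1969). *Perceptrons*. MIT Press.

Montúfar, G., & Rauh, J. (2017). Hierarchical models as marginals of hierarchical models. *International Journal of Approximate Reasoning*, 88. arXiv:1508.03606.

Newman, M. (2026). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.

Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. *STOC*.

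Perk, J. H. H., & Au-Yang, H. (2006). Yang-Baxter equations. arXiv:math-ph/0606053.
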